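\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\IM}{\operatorname{Im}}

\begin{document}

\begin{frontmatter}

\title{Distribution functions of linear combinations of lattice polynomials of independent variables with polynomial or regular analytic densities}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study linear combinations of lattice polynomials (Lov\'asz extensions, discrete Choquet integrals) of $n$ independent variables that need not be identically distributed. For polynomial densities on $[0,1]$ we give an exact formula for the distribution. It contains the known sum of $n!$ divided differences for uniform variables, and all its coefficients can be found in $2^{3n/2}$ arithmetic operations, up to a factor polynomial in $n$ and the degrees. We then consider variables whose densities, after a common logit, logarithmic or identity transformation, are analytic and decay exponentially in a strip. Beta, gamma, Weibull, lognormal and normal variables are examples. For these we compute a value of the distribution function to $p$ bits in time $2^n$, up to a factor polynomial in $n$, $p$, the bit length of each datum, and a regularity parameter. For functions given by their values at the vertices of the cube, the factor $2^n$ is optimal once $p\geqslant n\log_2(4n)+2$. Under the exponential time hypothesis, the bound fails for step densities.
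\end{abstract}

\end{frontmatter}

%------------------------------------------------------------------ Section 1
\section{Introduction}

Let $h$ be a linear combination of $n$-place lattice polynomials and let $\mathbf{X}=(X_1,\ldots,X_n)$ have independent components. We are concerned with the distribution function $F_h$ of $Y_h=h(\mathbf{X})$ and with the cost of evaluating it.

For $\mathbf{X}$ uniform on $[0,1]^n$, Marichal and Kojadinovic \cite{MarKoj08} proved that
\begin{equation}\label{eq:MK}
\E[g^{(n)}(Y_h)]=\sum_{\sigma\in\mathfrak{S}_n}\Delta[g:h_0^{\sigma},\ldots,h_n^{\sigma}],
\end{equation}
where $\Delta$ denotes a divided difference and the $h_k^{\sigma}$ are the values of $h$ at the vertices of the simplex associated with the permutation $\sigma$. This gives a value of $F_h$ in $O(n^2\,n!)$ operations. The same authors \cite{KojMar09} later obtained a sum over permutations for standard exponential variables, under distinctness and positivity conditions. For other laws, such as the normal one, they proposed moment approximations and normal mixtures. Petot, Vallois and Voisin \cite{PetValVoi18} gave two expressions for the density when the variables are identically distributed. Variables with different laws have been treated when $h$ is a single, possibly weighted, lattice polynomial \cite{Mar08}.

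In this paper we remove from (\ref{eq:MK}) both the uniformity assumption and the sum over permutations. Theorem~\ref{thm:exact} is an exact formula for arbitrary polynomial densities on $[0,1]$, one for each variable. Up to polynomial factors, it yields the whole function $F_h$ in $2^{3n/2}$ arithmetic operations. Our main result, Theorem~\ref{thm:main}, concerns a class of analytic densities on $(0,1)$, $(0,\infty)$ or $\R$, which may be singular at the endpoints and which include the beta, gamma and normal families. It gives $p$ bits of $F_h(y)$, deterministically, in time $2^n$ times a polynomial in $n$, $p$, the bit length of each datum, and a regularity parameter. This is nearly linear in the size of the table that defines $h$, and we show that at high precision essentially the whole table must be read. By comparison, plain simulation needs about $4^p$ samples. We know of no earlier bound of this strength, even for uniform variables.

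Several ingredients are classical. Summation over permutations by a recursion on subsets is due to Bellman \cite{Bel62} and Held and Karp \cite{HelKar62}. The rationality of the transform in Section~3 is an instance of a general fact on polynomial densities over polytopes; see Gravin et al.\ \cite{GraPasShaSha18}. Laplace transforms and recursions on states are also used for the reward accumulated by a homogeneous Markov chain \cite{DonIye87,NabSer96}. The cost of the algorithm in \cite{NabSer96} grows with the number of transitions times the number of reward rates, a product of order $n4^n$ on the lattice of subsets. In Section~4 we use the trapezoidal rule for analytic functions \cite{Ste93,TreWei14}, the resulting approximation of powers by exponential sums \cite{BeyMon10}, and the reduction of the law of a ratio to the sign of a difference \cite{Gur48}. The main new step is Proposition~\ref{prop:matrix}, which approximates a homogenized joint density, with exponentially small error, by a product of matrices of polynomial size.

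Section~2 collects the representations of $h$ that we need. Section~3 deals with polynomial densities and Section~4 with analytic ones. Lower bounds are proved in Section~5, and Section~6 returns to aggregation theory.

We assume that $n\geqslant 2$ and write $[n]:=\{1,\ldots,n\}$. For $A\subseteq[n]$ we put $v(A):=h(\mathbf{1}_A)$, where $\mathbf{1}_A$ is the indicator vector of $A$. The symbol $x_+^k$ stands for $x^k$ if $x>0$ and for $0$ otherwise.

%------------------------------------------------------------------ Section 2
\section{Linear combinations of lattice polynomials}

A lattice polynomial is a function built from the variables $x_1,\ldots,x_n$ with the operations $\min$ and $\max$. A linear combination $h$ of such functions is defined on all of $\R^n$. It satisfies $v(\varnothing)=0$ and
\begin{equation}\label{eq:affine}
h(s\mathbf{x}+c\mathbf{1}_{[n]})=s\,h(\mathbf{x})+c\,v([n])\qquad(s>0,\ c\in\R).
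\end{equation}
For $\sigma\in\mathfrak{S}_n$, put $A_k^{\sigma}:=\{\sigma(1),\ldots,\sigma(k)\}$ and $h_k^{\sigma}:=v(A_k^{\sigma})$. On the simplex
$$
S_{\sigma}:=\{\mathbf{x}\in[0,1]^n\mid x_{\sigma(1)}\geqslant\cdots\geqslant x_{\sigma(n)}\}
$$
one has
\begin{equation}\label{eq:Lovasz}
h(\mathbf{x})=\sum_{k=1}^n(h_k^{\sigma}-h_{k-1}^{\sigma})\,x_{\sigma(k)}.
\end{equation}
Thus $h$ is the Lov\'asz extension of $v$, and every set function vanishing at $\varnothing$ arises in this way \cite[\S 2]{MarKoj08}. If $v$ is nondecreasing and $v([n])=1$, then $v$ is called a {\em capacity}\/ and $h$ is its Choquet integral.

We shall use a homogeneous form of (\ref{eq:Lovasz}). For $s>0$ and $\mathbf{u}\in sS_{\sigma}$, define the {\em spacings}
$$
d_0:=s-u_{\sigma(1)},\qquad d_k:=u_{\sigma(k)}-u_{\sigma(k+1)}\quad(0<k<n),\qquad d_n:=u_{\sigma(n)}.
$$
The change of variables $(s,\mathbf{u})\mapsto(d_0,\ldots,d_n)$ preserves volume, and its image is $[0,\infty)^{n+1}$ minus the origin. Summation by parts gives
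\begin{equation}\label{eq:spacings}
s=\sum_{k=0}^n d_k,\qquad h(\mathbf{u})=\sum_{k=0}^n h_k^{\sigma}\,d_k.
\end{equation}
In particular, $\min v\leqslant h\leqslant\max v$ on $[0,1]^n$.

Finally, let $\mathbf{a}$ be a row vector and let $T_j$ $(j\in[n])$ and $W_A$ $(A\subseteq[n])$ be square matrices. By induction on $|A|$, the recursion
\begin{equation}\label{eq:rec}
\mathbf{r}_{\varnothing}:=\mathbf{a}W_{\varnothing},\qquad
\mathbf{r}_A:=\sum_{j\in A}\mathbf{r}_{A\setminus\{j\}}\,T_j\,W_A
\end{equation}
sums over all orderings of $A$. Hence
\begin{equation}\label{eq:chains}
\mathbf{r}_{[n]}=\sum_{\sigma\in\mathfrak{S}_n}\mathbf{a}\,W_{A_0^{\sigma}}T_{\sigma(1)}W_{A_1^{\sigma}}\cdots T_{\sigma(n)}W_{A_n^{\sigma}}.
\end{equation}

%------------------------------------------------------------------ Section 3
\section{Distribution functions and moments for polynomial densities}

In this section the independent variables $X_j$ have polynomial densities
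$$
f_j(x)=\sum_{l\geqslant 0}c_{jl}\,(1-x)^l\qquad(0\leqslant x\leqslant 1).
$$
Set $D:=\sum_j\deg f_j$, $N:=n+D$, and $\partial:=\rd/\rd z$. For $0\leqslant m\leqslant D$, define rational functions $R_{A,m}$ of $z$ by $R_{\varnothing,0}:=1/z$, by $R_{\varnothing,m}:=0$ for $m>0$, and by
\begin{equation}\label{eq:RAm}
R_{A,m}:=\frac{1}{z-v(A)}\sum_{j\in A}\sum_{l=0}^m c_{jl}\,(-\partial)^l R_{A\setminus\{j\},m-l}\qquad(A\neq\varnothing).
\end{equation}
Put
$$
R:=\sum_{m=0}^D(-\partial)^{D-m}R_{[n],m}.
$$
By induction, $R_{A,m}$ is a linear combination of products $\prod_{k=0}^{|A|}(z-v(B_k))^{-1-e_k}$, where $\varnothing=B_0\subsetneq\cdots\subsetneq B_{|A|}=A$ and the integers $e_k\geqslant 0$ add up to $m$. So $R$ is a linear combination of reciprocals of polynomials of degree $N+1$ whose roots lie in the set $V$ of values of $v$. Its partial fraction expansion therefore has the form
\begin{equation}\label{eq:partial}
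R(z)=\sum_{a\in V}\sum_{k=0}^N\gamma_{a,k}\,\frac{k!}{(z-a)^{k+1}}.
\end{equation}

Denote by $\mathcal{A}^{(N)}$ the class of functions $g:\R\to\R$ with a locally absolutely continuous derivative of order $N-1$. By $g^{(N)}$ we mean any finite Borel version of the next derivative.

\begin{thm}\label{thm:exact}
Let $X_1,\ldots,X_n$ be independent, with polynomial densities on $[0,1]$. For every $g\in\mathcal{A}^{(N)}$,
\begin{equation}\label{eq:exact}
\E[g^{(N)}(Y_h)]=\sum_{a\in V}\sum_{k=0}^N\gamma_{a,k}\,g^{(k)}(a).
\end{equation}
In particular, for every $y\in\R$,
\begin{equation}\label{eq:CDF}
F_h(y)=1-\sum_{a\in V}\sum_{k=0}^N\gamma_{a,k}\,\frac{(a-y)_+^{N-k}}{(N-k)!}.
\end{equation}
\end{thm}

\begin{pf*}{Proof.}
Let $s>0$. On $S_{\sigma}$ substitute $t_k=s(1-x_{\sigma(k)})$, and put $t_0:=0$ and $t_{n+1}:=s$. By (\ref{eq:spacings}), $s^N\E[e^{sY_h}]$ equals
$$
\sum_{\sigma}\sum_{l_1,\ldots,l_n}s^{D-l_1-\cdots-l_n}
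\int\limits_{0\leqslant t_1\leqslant\cdots\leqslant t_n\leqslant s}\ \prod_{k=1}^n c_{\sigma(k)l_k}t_k^{l_k}\,\prod_{k=0}^n e^{h_k^{\sigma}(t_{k+1}-t_k)}\,\rd\mathbf{t}.
$$
Grouping the terms according to $m=l_1+\cdots+l_n$, we can write this as $\sum_m s^{D-m}\Phi_{[n],m}(s)$, where $\Phi_{\varnothing,0}=1$, $\Phi_{\varnothing,m}=0$ for $m>0$, and
$$
\Phi_{A,m}(s)=\int_0^s e^{v(A)(s-t)}\sum_{j\in A}\sum_{l=0}^m c_{jl}\,t^l\,\Phi_{A\setminus\{j\},m-l}(t)\,\rd t.
$$
The Laplace transform turns this recursion into (\ref{eq:RAm}). Hence, for large real $z$,
\begin{equation}\label{eq:transform}
R(z)=\int_0^{\infty}e^{-zs}s^N\,\E[e^{sY_h}]\,\rd s=N!\,\E[(z-Y_h)^{-N-1}].
\end{equation}
In view of (\ref{eq:partial}), this is (\ref{eq:exact}) for $g(x)=1/(z-x)$. Expanding in powers of $1/z$ proves (\ref{eq:exact}) for all polynomials $g$.

Let $b:=\min V$ and consider the signed measure
$$
\mu:=\sum_{a\in V}\Big(\gamma_{a,N}\,\delta_a+\sum_{k<N}\gamma_{a,k}\,\frac{(a-t)^{N-k-1}}{(N-k-1)!}\,\mathbf{1}_{\{b<t<a\}}\,\rd t\Big).
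$$
If $g(b)=\cdots=g^{(N-1)}(b)=0$, Taylor's formula shows that the right-hand side of (\ref{eq:exact}) is $\int g^{(N)}\rd\mu$. The choices $g(x)=(x-b)^{N+r}$, $r\geqslant 0$, then show that $\mu$ has the same moments as the law of $Y_h$. Both measures have compact support, so they coincide. Thus (\ref{eq:exact}) holds for every $g\in\mathcal{A}^{(N)}$ satisfying the above conditions at $b$, and any other $g$ differs from such a function by a polynomial. For (\ref{eq:CDF}), take $g(x)=(x-y)_+^N/N!$ and $g^{(N)}(x)=(x-y)_+^0$.\qed
\end{pf*}

The denominator of $R_{A,m}$ may involve $2^{|A|}$ different roots, so the full table (\ref{eq:RAm}) may contain $3^n$ coefficients or more. One can do better by working from both ends of the lattice.

\begin{prop}\label{prop:middle}
All the coefficients $\gamma_{a,k}$ can be computed from the $v(A)$ and the $c_{jl}$ with $2^{3n/2}N^{O(1)}$ arithmetic operations and comparisons.
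\end{prop}

\begin{pf*}{Proof.}
Define differential operators by $\mathcal{L}_{[n],m}:=(-\partial)^{D-m}$ and, for $A\neq[n]$,
$$
\mathcal{L}_{A,m}\psi:=\sum_{j\notin A}\sum_{l=0}^{D-m}c_{jl}\,\mathcal{L}_{A\cup\{j\},m+l}\Big(\frac{(-\partial)^l\psi}{z-v(A\cup\{j\})}\Big).
$$
By (\ref{eq:RAm}), the sum $\sum_{|A|=k}\sum_m\mathcal{L}_{A,m}R_{A,m}$ does not depend on $k$, and for $k=n$ it is $R$. We evaluate it for $k=\lfloor n/2\rfloor$.

For $|A|\leqslant k$, store $R_{A,m}$ as a numerator over $\prod_{B\subseteq A}(z-v(B))^{D+1}$. For $|A|\geqslant k$, Leibniz's rule shows that $\mathcal{L}_{A,m}$ has order at most $D-m$, and that its coefficients are bounded at infinity and can be stored as numerators over $\prod_{B\supsetneq A}(z-v(B))^{D+1}$. All these polynomials have degree at most $(D+1)2^{\lceil n/2\rceil}$. A step of either recursion, and the formation of $\sum_m\mathcal{L}_{A,m}R_{A,m}$ for one set of size $k$, therefore take $N^{O(1)}$ sums, products, exact quotients and derivatives of polynomials of degree $2^{n/2}N^{O(1)}$.

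In degree $d$, each of these operations costs $d(\log d)^{O(1)}$ arithmetic operations, and so does the partial fraction expansion of a rational function whose denominator is given in factored form \cite{GatGer13,KunTon77}. We expand the term of each set of size $k$ separately and add the coefficients. Each of the $2^n$ sets then costs $2^{n/2}N^{O(1)}$ operations.\qed
\end{pf*}

\begin{rem}
\begin{enumerate}
\item[(i)] For uniform variables, $D=0$ and $R(z)=\sum_{\sigma}\prod_k(z-h_k^{\sigma})^{-1}$. Each product is the divided difference of $x\mapsto 1/(z-x)$ at the points $h_k^{\sigma}$, so (\ref{eq:exact}) is (\ref{eq:MK}) with like terms collected. If moreover $v$ is increasing and one-to-one, every chain through $A$ contributes to $\gamma_{v(A),0}$ with the sign $(-1)^{n-|A|}$. All $2^n$ knots are then present in (\ref{eq:CDF}).

\item[(ii)] By (\ref{eq:transform}), $R(z)=\sum_{r\geqslant 0}\frac{(N+r)!}{r!}\,\E[Y_h^r]\,z^{-N-r-1}$. Running (\ref{eq:RAm}) on truncated series in $1/z$ gives the first $r$ moments in $2^n(N+r)^{O(1)}$ operations.

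\item[(iii)] The coefficient $\gamma_{a,N}$ equals $\Pr[Y_h=a]$. It is nonzero precisely when $a=0$ and $v$ vanishes along a maximal chain, as for $h=x_1-\min(x_1,x_2)$. This case has to be excluded from the assertion in \cite{MarKoj08} that $F_h$ is absolutely continuous. It is allowed in all our statements.
\end{enumerate}
\end{rem}

%------------------------------------------------------------------ Section 4
\section{Distribution functions for regular analytic densities}

Let $K\geqslant 1$ be an integer. We call a function $\chi$ on $\R$ {\em $K$-regular}\/ if it extends holomorphically to a neighborhood of the strip $|\IM z|\leqslant 1/K$ and satisfies, in this strip,
$$
|\chi(z)|\leqslant e^{K-|\RE z|/K}.
$$
This condition weakens as $K$ grows. Let $I$ be one of the intervals $(0,1)$, $(0,\infty)$, $\R$, and let $\ell(x)$ be, respectively, $\log\frac{x}{1-x}$, $\log x$, $x$. We call $\mathbf{X}$ {\em $K$-regular on $I$}\/ if the $X_j$ are independent, take their values in $I$, and each $\ell(X_j)$ has a $K$-regular density $\varphi_j$. In that case
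\begin{equation}\label{eq:tail}
\Pr[\,|\ell(X_j)|\geqslant M\,]\leqslant 2Ke^{K-M/K}\qquad(M>0).
\end{equation}

\begin{rem}\label{rem:examples}
For $\alpha,\beta>0$, the functions
$$
e^{\alpha z}(1+e^z)^{-\alpha-\beta},\qquad\exp(\alpha z-e^z),\qquad e^{-z^2/2}
$$
are holomorphic and decay exponentially in $|\IM z|\leqslant 1$. After normalization and real affine changes of $z$, they give all beta laws on $(0,1)$, including the uniform one; the gamma, Weibull, lognormal, Lomax and $F$ laws on $(0,\infty)$; and the normal, logistic and Gumbel laws on $\R$. One value of $K$ serves for any compact set of parameters. Densities with interior jumps or corners, and Student laws on $\R$, are not covered.
\end{rem}

We count bit operations on a random access machine. The numbers $v(A)$ and $y$ are fractions whose numerators and denominators have modulus at most $2^L$, and $p$ is a positive integer. A quantity is called {\em polynomial}\/ if it is bounded by a fixed polynomial in $n+K+L+p$. The integer $K$ is given. The laws enter only through polynomially many values $\varphi_j(z)$, each needed to polynomially many bits, at rational points of polynomial modulus and length. We assume that such a value can be obtained in polynomial time, as is the case in Remark~\ref{rem:examples} for fixed rational parameters.

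We begin with three approximation lemmas. The first is a form of the standard estimate for the trapezoidal rule \cite{Ste93,TreWei14}. For an integer $m\geqslant 1$ and $c\in\R$, put
$$
Q_m(\chi;c):=\frac 1m\sum_{|k|\leqslant 2m^2}\chi\Big(c+\frac km\Big).
$$

\begin{lem}\label{lem:quad}
Let $\chi$ be $K$-regular and $m\geqslant K$. Then $|Q_m(\chi;c)|\leqslant e^{3K}$ for all $c\in\R$, and
$$
\Big|Q_m(\chi;c)-\int_{\R}\chi\Big|\leqslant e^{3K-m/K}\qquad(|c|\leqslant m).
$$
\end{lem}

\begin{pf*}{Proof.}
Comparison with an integral gives $|Q_m(\chi;c)|\leqslant(2K+2)e^K\leqslant e^{3K}$. Let $\hat\chi(\xi):=\int\chi(x)e^{-\iu\xi x}\rd x$. Shifting the line of integration gives
\begin{equation}\label{eq:fourier}
|\hat\chi(\xi)|\leqslant 2Ke^{K-|\xi|/K},
\end{equation}
and Poisson's formula reads
\begin{equation}\label{eq:poisson}
\tau\sum_{k\in\mathbb{Z}}\chi(c+k\tau)=\sum_{l\in\mathbb{Z}}\hat\chi(2\pi l/\tau)\,e^{2\pi\iu lc/\tau}\qquad(\tau>0).
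\end{equation}
Take $\tau=1/m$. The terms $l\neq 0$ contribute at most $4Ke^K/(e^{2\pi m/K}-1)\leqslant Ke^{K-m/K}$. For $|c|\leqslant m$, the terms $|k|>2m^2$ contribute at most $2Ke^{K-m/K}$. Since $3K\leqslant e^{2K}$, the lemma follows.\qed
\end{pf*}

The second lemma expands a density in beta densities with complex parameters.

\begin{lem}\label{lem:beta}
Let $X$ have density $f$ on $(0,1)$, and suppose that $\ell(X)$ has a $K$-regular density $\varphi$. In polynomial time one can find a polynomial integer $m$, depending only on $K$ and $p$, and numbers $c_k\in\mathbb{Q}(\iu)$ such that, with $w_k:=\frac 12-\iu k/m$,
$$
\int_0^1\Big|f(x)-\sum_{|k|\leqslant m^2}c_k\,x^{-w_k}(1-x)^{-\bar w_k}\Big|\,\rd x\leqslant 2^{-p}.
$$
\end{lem}

\begin{pf*}{Proof.}
Put $P(z):=\sum_{|k|\leqslant m^2}c_ke^{\iu kz/m}$. The substitution $z=\ell(x)$ turns the integral into
$$
\int_{\R}\Big|\varphi(z)-\frac{P(z)}{2\cosh(z/2)}\Big|\,\rd z.
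$$
Let $\omega(z):=(1+e^{-2M}\cosh z)^{-1}$. On $\R$ we have $0\leqslant\omega\leqslant 1$, and $1-\omega\leqslant e^{-M}$ on $[-M,M]$. By (\ref{eq:tail}), $\int|\varphi-\omega\varphi|\leqslant e^{-M}+2Ke^{K-M/K}$. Fix a polynomial integer $M$ that makes this at most $2^{-p-2}$, and put
$$
\chi(z):=2\cosh(z/2)\,\omega(z)\,\varphi(z).
$$
For $|\IM z|\leqslant 1$ we have $\RE\cosh z\geqslant e^{|\RE z|}/4$. With $K_1:=K+2M+3$, it follows that
$$
|\chi(z)|\leqslant e^{K_1-|\RE z|/2}\qquad(|\IM z|\leqslant 1/K),
$$
so $\chi$ is $K_1$-regular.

Take first $c_k=\hat\chi(k/m)/(2\pi m)$. Formula (\ref{eq:poisson}) with $\tau=2\pi m$, together with (\ref{eq:fourier}), gives for real $z$
$$
|\chi(z)-P(z)|\leqslant K_1^2e^{K_1-m/K_1}+e^{K_1}\sum_{l\neq 0}e^{-|z+2\pi ml|/2}.
$$
Now $2\cosh(z/2)\geqslant e^{|z|/2}$ and $|z+2\pi ml|/2+|z|/2\geqslant\pi m|l|/2+|z|/4$. Therefore
$$
\int_{\R}\frac{|\chi(z)-P(z)|}{2\cosh(z/2)}\,\rd z\leqslant 4K_1^2e^{K_1-m/K_1}+16\,e^{K_1-m},
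$$
which is at most $2^{-p-2}$ for a polynomial $m$.

An error of at most $\varepsilon$ in each $c_k$ adds at most $\pi(2m^2+1)\varepsilon$ to the integral. For $|k|\leqslant m^2$ the function $\chi(z)e^{-\iu kz/m}$ is $(K_1+m)$-regular. So Lemma~\ref{lem:quad} provides sufficiently accurate values of the $c_k$ in polynomial time.\qed
\end{pf*}

A product of $n$ sums of exponentials may involve exponentially many rates. The third lemma will allow us to bring the rates back to a small grid after each multiplication.

\begin{lem}\label{lem:round}
Let $q\geqslant 1$ be an integer and let $G_q$ be the set of numbers $k2^l$ with $k\in[7q]$ and $l\in\mathbb{Z}$. For every rational $t>0$ there are rational weights $\lambda(t,\alpha)$, vanishing unless $\alpha\in G_q\cap[2t/3,4t/3]$, such that
$$
\sum_{\alpha}|\lambda(t,\alpha)|\leqslant 2q^2,\qquad
\sup_{u\geqslant 0}\Big|e^{-tu}-\sum_{\alpha}\lambda(t,\alpha)\,e^{-\alpha u}\Big|\leqslant 4^{-q}.
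$$
They can be computed in time polynomial in $q$ and the length of $t$.
\end{lem}

\begin{pf*}{Proof.}
Let $\tau$ be the power of $2$ with $3q\leqslant t/\tau<6q$. Write $t=(k+\theta)\tau$, with $k$ an integer and $0\leqslant\theta<1$. The $2q$ nodes $(k+l)\tau$, $-q<l\leqslant q$, belong to $G_q\cap[2t/3,4t/3]$. Take as weights the values at $t$ of their Lagrange basis polynomials.

We have $|\theta-l|\leqslant l$ for $l\geqslant 1$ and $|\theta-l|\leqslant 1-l$ for $l\leqslant 0$. Hence the product of the $|\theta-l|$ over any set of nodes is at most $q!^2$. The weight of the node $l$ thus has modulus at most
$$
\frac{q!^2}{(q+l-1)!\,(q-l)!}\leqslant q.
$$
By the remainder formula for interpolation of $t\mapsto e^{-tu}$, the error is at most $q!^2\tau^{2q}u^{2q}e^{-\zeta u}/(2q)!$ for some $\zeta\geqslant 2q\tau$. Since $(\zeta u)^{2q}e^{-\zeta u}\leqslant(2q)!$, this is at most $q!^2(2q)^{-2q}\leqslant 4^{-q}$.\qed
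\end{pf*}

Suppose now that the $X_j$ have densities $f_j$ on $(0,1)$, and let $Z$ be a standard exponential variable independent of $\mathbf{X}$. On the cone $\mathcal{C}:=\{(s,\mathbf{u})\mid 0<u_j<s\mbox{ for all }j\}$, the vector $(Z,Z\mathbf{X})$ has the density
$$
\rho(s,\mathbf{u})=e^{-s}\prod_{j=1}^n\frac{f_j(u_j/s)}{s}.
$$
We approximate $\rho$ by a matrix product of the kind that describes Markovian and rational arrival processes \cite{AsmBla99}. Below, $\|\cdot\|$ is the norm of $L^1(\mathcal{C})$. Note that $\|e^{-s}\|=n!$.

\begin{prop}\label{prop:matrix}
Let $\mathbf{X}$ be $K$-regular on $(0,1)$. In polynomial time one can construct a $0$-$1$ row $\mathbf{a}$, a $0$-$1$ column $\mathbf{b}$, a diagonal matrix $\Lambda$ with rational diagonal entries at least $1$, and matrices $T_1,\ldots,T_n$ over $\mathbb{Q}(\iu)$, such that the function defined almost everywhere by
\begin{equation}\label{eq:matrix}
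\tilde\rho(s,\mathbf{u}):=\mathbf{a}\,e^{-d_0\Lambda}\,T_{\sigma(1)}\,e^{-d_1\Lambda}\cdots T_{\sigma(n)}\,e^{-d_n\Lambda}\,\mathbf{b}\qquad(\mathbf{u}\in sS_{\sigma})
\end{equation}
satisfies $\|\rho-\tilde\rho\|\leqslant 2^{-p}$. Variables with the same law can be given the same matrix $T_j$.
\end{prop}

\begin{pf*}{Proof.}
We make four successive approximations, each with error at most $\varepsilon:=2^{-p-2}$.

{\em Step 1.} Apply Lemma~\ref{lem:beta} to every $f_j$, with error at most $\varepsilon/(2n)$. Let $m_1$ be the integer and $c_{jk}$ the coefficients obtained, and put
$$
\rho_1:=e^{-s}\prod_{j=1}^n\sum_k c_{jk}\,u_j^{-w_k}(s-u_j)^{-\bar w_k}.
$$
As $w_k+\bar w_k=1$, the substitution $\mathbf{u}=s\mathbf{x}$ gives
$$
\|\rho-\rho_1\|\leqslant\big(1+\varepsilon/(2n)\big)^n-1\leqslant\varepsilon.
$$
Choose $C_1\geqslant\max_j\sum_k|c_{jk}|$ with $\log C_1$ polynomial.

{\em Step 2.} Let $\RE w=1/2$ and $|\IM w|\leqslant m_1$, as is the case for all $w_k$ and $\bar w_k$. The function $\chi_w(r):=\exp(wr-e^r)/\Gamma(w)$ has integral $1$ over $\R$. From $|\Gamma(w)|^2=\pi/\cosh(\pi\IM w)$, $\cos 1>1/2$, and $e^a\geqslant 2a$, we get
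$$
|\chi_w(r)|\leqslant e^{3m_1-|\RE r|/2}\qquad(|\IM r|\leqslant 1).
$$
So $\chi_w$ is $K_2$-regular with $K_2:=3m_1+2$. For $m\geqslant K_2$, let $\rho_2$ be obtained from $\rho_1$ by replacing each power $u^{-w}$, where $u$ is $u_j$ or $s-u_j$, with
$$
u^{-w}\,Q_m(\chi_w;\log u)=\frac{1}{m\,\Gamma(w)}\sum_{|k|\leqslant 2m^2}e^{wk/m}\exp(-e^{k/m}u).
$$
When the product in $\rho_1$ is expanded, the moduli of its terms add up to at most $(\pi C_1)^n\rho_0$, where
$$
\rho_0:=e^{-s}\prod_{j=1}^n\frac{1}{\pi\sqrt{u_j(s-u_j)}}.
$$
The replacement multiplies each term by $2n$ factors $Q_m$. Now $\rho_0$ is a probability density on $\mathcal{C}$, under which each $u_j$ and each $s-u_j$ has the gamma law of shape $1/2$. Such a variable lies outside $[e^{-m},e^m]$ with probability at most $2e^{-m/2}$. The two bounds of Lemma~\ref{lem:quad} therefore yield
$$
\|\rho_1-\rho_2\|\leqslant(\pi C_1)^n\Big[\big(1+e^{3K_2-m/K_2}\big)^{2n}-1+4ne^{-m/2}\big(1+e^{6nK_2}\big)\Big].
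$$
Since $C_1$ and $K_2$ do not depend on $m$, a polynomial $m$ makes this at most $\varepsilon$.

{\em Step 3.} The function $\rho_2$ has the form
\begin{equation}\label{eq:expsum}
e^{-s}\prod_{j=1}^n\ \sum_{\mu,\nu\in\mathcal{M}}c_j(\mu,\nu)\,e^{-\mu u_j-\nu(s-u_j)},
\end{equation}
where $\mathcal{M}\subseteq[e^{-2m},e^{2m}]$ has $4m^2+1$ elements and $\log(1+\sum_{\mu,\nu}|c_j(\mu,\nu)|)$ is polynomial. We have $|e^{-\mu u}-e^{-\mu'u}|\leqslant|\mu-\mu'|/\min(\mu,\mu')$ for $u\geqslant 0$, and $\|e^{-s}\|=n!$. Hence rounding the rates and coefficients to polynomially many bits changes (\ref{eq:expsum}) by at most $\varepsilon$ in norm. This takes polynomial time, the values $\Gamma(w)$ being obtainable from Lemma~\ref{lem:quad}. Call the result $\rho_3$ and keep the notation (\ref{eq:expsum}) for it. Then
$$
\mathcal{M}\subseteq[2^{-H},2^H],\qquad\sum_{\mu,\nu}|c_j(\mu,\nu)|\leqslant C_2,
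$$
with $H$ and $\log C_2$ polynomial.

{\em Step 4.} Take the weights $\lambda$ of Lemma~\ref{lem:round} and put $\kappa:=n(2q^2)^n4^{-q}$. Choose a polynomial $q$ with $\kappa\leqslant 1$ and $3\kappa\,C_2^n\,n!\leqslant\varepsilon$.

Fix $\mathbf{u}\in sS_{\sigma}$ and $\mu_k,\nu_k\in\mathcal{M}$ for $k\in[n]$. Put $\alpha_0:=0$ and $u_{\sigma(0)}:=s$. In the product $\prod_k e^{-\mu_ku_{\sigma(k)}}$, use for $k=1,\ldots,n$ in turn the identity
$$
e^{-\alpha_{k-1}u_{\sigma(k-1)}}\,e^{-\mu_ku_{\sigma(k)}}=e^{-\alpha_{k-1}d_{k-1}}\,e^{-(\alpha_{k-1}+\mu_k)u_{\sigma(k)}},
$$
and replace the last exponential with $\sum_{\alpha_k}\lambda(\alpha_{k-1}+\mu_k,\alpha_k)e^{-\alpha_ku_{\sigma(k)}}$. Before the $k$th replacement the weights have total modulus at most $(2q^2)^{k-1}$, and all exponentials are at most $1$. Consequently
\begin{equation}\label{eq:forward}
\Big|\prod_{k=1}^n e^{-\mu_ku_{\sigma(k)}}-\sum_{\alpha_1,\ldots,\alpha_n}\ \prod_{k=1}^n\lambda(\alpha_{k-1}+\mu_k,\alpha_k)\prod_{k=0}^n e^{-\alpha_kd_k}\Big|\leqslant\kappa.
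\end{equation}
The same argument in the order $k=n,\ldots,1$, starting from $\beta_n:=0$, gives
\begin{equation}\label{eq:backward}
\Big|\prod_{k=1}^n e^{-\nu_k(s-u_{\sigma(k)})}-\sum_{\beta_0,\ldots,\beta_{n-1}}\ \prod_{k=1}^n\lambda(\beta_k+\nu_k,\beta_{k-1})\prod_{k=0}^n e^{-\beta_kd_k}\Big|\leqslant\kappa.
\end{equation}
In a nonzero term of (\ref{eq:forward}) we have $\frac 23\mu_k\leqslant\alpha_k\leqslant\frac 43(\alpha_{k-1}+2^H)$, whence $\alpha_k\leqslant 3^k2^H$. Similar bounds hold in (\ref{eq:backward}). Thus all the rates belong to
$$
G:=\{0\}\cup\big(G_q\cap[2^{-H-1},3^n2^H]\big),
$$
a set of $O(q(H+n))$ elements.

Index rows and columns by the pairs $(\alpha,\beta)\in G^2$. Let $\mathbf{a}$ and $\mathbf{b}$ be the indicators of $\alpha=0$ and of $\beta=0$, respectively. Let $\Lambda$ have the diagonal entries $1+\alpha+\beta$, and put
$$
T_j\big[(\alpha,\beta),(\alpha',\beta')\big]:=\sum_{\mu,\nu\in\mathcal{M}}c_j(\mu,\nu)\,\lambda(\alpha+\mu,\alpha')\,\lambda(\beta'+\nu,\beta).
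$$
These matrices have polynomial size and can be computed exactly in polynomial time. Multiply the two approximating sums in (\ref{eq:forward}) and (\ref{eq:backward}) by each other and by $e^{-s}\prod_kc_{\sigma(k)}(\mu_k,\nu_k)$, and add over all $\mu_k,\nu_k$. Since $s=\sum_kd_k$, the result is (\ref{eq:matrix}). The same operation on the two exact products gives $\rho_3$. Hence $|\rho_3-\tilde\rho|\leqslant(2\kappa+\kappa^2)C_2^ne^{-s}$, and $\|\rho_3-\tilde\rho\|\leqslant\varepsilon$.\qed
\end{pf*}

We can now prove the main result. It requires neither monotonicity of $h$ nor distinctness of the values of $v$.

\begin{thm}\label{thm:main}
Let $\mathbf{X}$ be $K$-regular on $(0,1)$, $(0,\infty)$ or $\R$, with densities accessible as described above. Let $y$ and the $v(A)$ be fractions whose numerators and denominators have modulus at most $2^L$. Then $F_h(y)$ can be computed deterministically, with error at most $2^{-p}$, in
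$$
2^n\,(n+K+L+p)^{O(1)}
$$
bit operations.
\end{thm}

\begin{pf*}{Proof.}
In the first three steps we assume that $I=(0,1)$. Let $m\geqslant L+2$ be an integer, put $y':=y+e^{-m}$, and let $\mathcal{B}$ be the event $y<Y_h<y+2e^{-m}$.

{\em Step 1: the event $\mathcal{B}$ is unlikely.} A simplex $S_{\sigma}$ on which $h$ vanishes does not meet $\mathcal{B}$, because $y=0$ or $|y|\geqslant 2^{-L}\geqslant 2e^{-m}$. On any other simplex, the first nonzero $h_k^{\sigma}$ is a coefficient in (\ref{eq:Lovasz}) and has modulus at least $2^{-L}$. The part of this simplex that lies in $\mathcal{B}$ thus has volume at most $2^{L+1}e^{-m}$. Moreover, if $z=\ell(x)$ and $|z|\leqslant M$, then $f_j(x)=4\cosh^2(z/2)\varphi_j(z)\leqslant 4e^{K+M}$. By (\ref{eq:tail}),
$$
\Pr[\mathcal{B}]\leqslant 2nKe^{K-M/K}+(4e^{K+M})^n\,n!\,2^{L+1}e^{-m}.
$$
Choosing first $M$ and then $m$, both polynomial, we ensure that
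$$
e^{3-m}+e^3\Pr[\mathcal{B}]\leqslant 2^{-p-2}.
$$

{\em Step 2: inversion.} The function $\chi(r):=1/(\pi\cosh r)$ is $1$-regular and has integral $1$. For real $x\neq 0$,
$$
\frac{2}{\pi m}\sum_{|k|\leqslant 2m^2}\IM\frac{1}{1-\iu e^{k/m}x}=\operatorname{sign}(x)\,Q_m(\chi;\log|x|).
$$
By Lemma~\ref{lem:quad}, the left-hand side has modulus at most $e^3$ for all real $x$, and it is within $e^{3-m}$ of $\operatorname{sign}(x)$ when $e^{-m}\leqslant|x|\leqslant e^m$. Outside $\mathcal{B}$, the number $x=Y_h-y'$ lies in this range, and it is negative exactly when $Y_h\leqslant y$. Put $\phi(t):=\E[(1-\iu t(Y_h-y'))^{-1}]$. Taking expectations, we obtain
\begin{equation}\label{eq:inversion}
\Big|F_h(y)-\frac 12+\frac{1}{\pi m}\sum_{|k|\leqslant 2m^2}\IM\phi(e^{k/m})\Big|\leqslant 2^{-p-2}.
\end{equation}

{\em Step 3: evaluation of $\phi$.} By homogeneity of $h$,
$$
\phi(t)=\E\big[e^{\iu tZ(Y_h-y')}\big]=\int_{\mathcal{C}}\rho(s,\mathbf{u})\,e^{\iu t(h(\mathbf{u})-y's)}\,\rd s\,\rd\mathbf{u}.
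$$
Use Proposition~\ref{prop:matrix} to find $\tilde\rho$ with $\|\rho-\tilde\rho\|\leqslant 2^{-p-3}/m$, and let $\tilde\phi(t)$ be the same integral with $\tilde\rho$ in place of $\rho$. Then $|\phi(t)-\tilde\phi(t)|\leqslant 2^{-p-3}/m$ for all real $t$. Replacing $\phi$ with $\tilde\phi$ in (\ref{eq:inversion}) therefore adds an error of at most $2^{-p-2}$.

By (\ref{eq:spacings}), $h(\mathbf{u})-y's=\sum_k(h_k^{\sigma}-y')d_k$ for $\mathbf{u}\in sS_{\sigma}$. So the spacings in (\ref{eq:matrix}) can be integrated separately, and $d_k$ contributes the factor $W_{A_k^{\sigma}}$, where
$$
W_A:=\big(\Lambda-\iu t\,(v(A)-y')\,\mathrm{Id}\big)^{-1}.
$$
By (\ref{eq:chains}), $\tilde\phi(t)=\mathbf{r}_{[n]}\mathbf{b}$. It thus suffices to run (\ref{eq:rec}) for the $4m^2+1$ values $t=e^{k/m}$. Each run takes $O(n2^n)$ products of a vector by a matrix of polynomial size.

It remains to bound the rounding errors. Use the maximum norm on rows, and let $C\geqslant 1$ bound the sum of the operator norms of the $T_j$, with $\log C$ polynomial. The $W_A$ are diagonal with entries of modulus at most $1$, so $\mathbf{r}_A$ has norm at most $C^{|A|}$. Suppose that each $W_A$ is computed, and each $\mathbf{r}_A$ is rounded, to within $\delta\leqslant 1$. The largest error $\delta_k$ on the sets of size $k$ satisfies
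$$
\delta_0\leqslant 2\delta,\qquad\delta_k\leqslant 2C\delta_{k-1}+2C^k\delta,
$$
whence $\delta_n\leqslant 4(2C)^n\delta$. A polynomial number of working bits therefore keeps the rounding error in (\ref{eq:inversion}) below $2^{-p-2}$. As $t\leqslant e^{2m}$, each $W_A$ can be computed to this accuracy in polynomial time. This settles the case $I=(0,1)$.

{\em Step 4: unbounded intervals.} Choose a polynomial integer $M$ that makes the bound (\ref{eq:tail}) at most $2^{-p-1}/n$. Condition each $X_j$ on $|X_j|<M$ if $I=\R$, and on $X_j<4^M$ if $I=(0,\infty)$. This preserves independence, changes $F_h$ by at most $2^{-p-1}$, and introduces normalizing factors $\kappa_j\in[1,2]$. Write $z=a+\iu b$.

If $I=\R$, put $X_j':=(X_j+M)/(2M)$. The logit of $X_j'$ has the density
$$
\frac{\kappa_jM\,\varphi_j(M\tanh(z/2))}{2\cosh^2(z/2)}.
$$
For $|b|\leqslant 1/(KM)$ we have
$$
|2\cosh^2(z/2)|=\cosh a+\cos b\geqslant\frac{e^{|a|}}{2},\quad
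|\IM\tanh(z/2)|=\frac{|\sin b|}{\cosh a+\cos b}\leqslant|b|.
$$
So this density is holomorphic there and bounded by $4Me^{K-|a|}$. It is $3KM$-regular.

If $I=(0,\infty)$, put $X_j':=4^{-M}X_j$. The logit of $X_j'$ has the density
$$
\frac{\kappa_j\,\varphi_j\big(M\log 4-\log(1+e^{-z})\big)}{1+e^z}.
$$
For $|b|\leqslant 1/K$ we have $|\arg(1+e^{-z})|\leqslant|b|$ and $|1+e^{\pm z}|\geqslant\max(1,e^{\pm a})$. So this density is holomorphic there, and it is bounded by $2e^{K-a}$ for $a\geqslant 0$ and by $2e^{K+2M-|a|/K}$ for $a<0$. It is $(K+2M+1)$-regular.

In both cases the new densities can be evaluated in polynomial time. Indeed, Lemma~\ref{lem:quad} gives $1/\kappa_j$, and the argument of $\varphi_j$ may be rounded because $|\varphi_j'|\leqslant Ke^K$ on $\R$ by Cauchy's estimate. By (\ref{eq:affine}), the event $Y_h\leqslant y$ becomes $h(\mathbf{X}')\leqslant(y+Mv([n]))/(2M)$ or $h(\mathbf{X}')\leqslant 4^{-M}y$, respectively. We conclude by applying the first three steps to $\mathbf{X}'$ with $p+1$ in place of $p$.\qed
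\end{pf*}

Symmetry shortens the table of $v$, and the cost decreases in the same proportion.

\begin{cor}\label{cor:sym}
In the setting of Theorem~\ref{thm:main}, suppose that a partition of $[n]$ into blocks of sizes $n_1,\ldots,n_r$ is given, that the variables in each block have the same law, and that $v(A)$ depends only on the number of elements of $A$ in each block. Then the factor $2^n$ can be replaced with $(n_1+1)\cdots(n_r+1)$. In particular, for a linear combination of the order statistics of an identically distributed $K$-regular sample, the time is polynomial.
\end{cor}

\begin{pf*}{Proof.}
Use one matrix $T_j$ for each block. By induction in (\ref{eq:rec}), $\mathbf{r}_A$ depends only on the number of elements of $A$ in each block. It need only be computed once for each list of these numbers.\qed
\end{pf*}

\begin{rem}
The polynomial factor in Theorem~\ref{thm:main} has a large degree, which we have not tried to reduce, and we make no claim about practical running times. Also, the theorem gives one value of $F_h$ approximately, whereas Proposition~\ref{prop:middle} gives all of $F_h$ exactly but counts arithmetic operations. We do not know whether the exponent $3n/2$ there is optimal.
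\end{rem}

%------------------------------------------------------------------ Section 5
\section{Lower bounds}

We first show that the factor $2^n$ in Theorem~\ref{thm:main} cannot be lowered, already for uniform variables and capacities.

\begin{prop}
Let $\mathbf{X}$ be uniform on $[0,1]^n$ and let $p\geqslant n\log_2(4n)+2$. Consider an algorithm that reads entries of the table of $v$ and returns $F_h(1/2)$ within $2^{-p}$, for every capacity $v$ with values in $\frac 1n\mathbb{Z}$. If it is deterministic, it reads at least $2^n-2$ entries on some input. If it is randomized and succeeds with probability at least $2/3$, it reads at least $(2^n-2)/3$ entries on average on some input.
\end{prop}

\begin{pf*}{Proof.}
Let $v_0(B):=|B|/n$, whose Choquet integral $h_0$ is the arithmetic mean. For $\varnothing\neq A\neq[n]$, raise the single value $v_0(A)$ by $1/n$. The result $v_A$ is again a capacity, and by (\ref{eq:spacings}) its Choquet integral is
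$$
h_A(\mathbf{x})=h_0(\mathbf{x})+\frac 1n\Big(\min_{j\in A}x_j-\max_{j\notin A}x_j\Big)_+.
$$
Let $\mathbf{x}^*:=c\mathbf{1}_{[n]}+\frac 14\mathbf{1}_A$, where $c:=\frac 12-\frac{1}{8n}-\frac{|A|}{4n}$. Then $\mathbf{x}^*\in[\frac 14,\frac 34]^n$, $h_0(\mathbf{x}^*)=\frac 12-\frac{1}{8n}$, and $h_A(\mathbf{x}^*)=\frac 12+\frac{1}{8n}$. Both functions are $1$-Lipschitz for the maximum norm. Hence $h_0<\frac 12<h_A$ on the open cube of side $1/(4n)$ centered at $\mathbf{x}^*$. Since $h_0\leqslant h_A$ everywhere,
$$
F_{h_0}(1/2)-F_{h_A}(1/2)\geqslant(4n)^{-n}>2\cdot 2^{-p}.
$$
No output is thus correct for both $v_0$ and $v_A$. With the same random bits, the runs on these two inputs coincide unless the entry $A$ is read. On input $v_0$, this entry is therefore always read in the deterministic case, and it is read with probability at least $1/3$ in the randomized case. Summing over $A$ completes the proof.\qed
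\end{pf*}

Some regularity of the densities is also needed. We use the following consequence of the exponential time hypothesis, which results from the sparsification lemma \cite{ImpPatZan01} and the usual reduction from 3-SAT: the subset sum problem for $k$ positive integers of $O(k)$ bits cannot be solved in deterministic time $2^{o(k)}$. The proof below adapts the standard device of splitting such an instance into groups.

\begin{prop}
Assume the exponential time hypothesis. Let $h$ be the arithmetic mean, and let the $X_j$ be independent, with rational step densities on $[0,1]$ having $O(n)$ steps each. No deterministic algorithm computes $F_h(y)$ within $2^{-p}$, for all such densities and all rational $y$, in time $2^{o(n\log n)}$ times a polynomial in $p$ and the length of the data.
\end{prop}

\begin{pf*}{Proof.}
Consider $k$ positive integers with sum $B-1$, and an integer target $t$. Let $n$ be the least integer with $n\lfloor\log_2n\rfloor\geqslant k$, so that $n\log n=O(k)$. Divide the integers into $n$ groups of at most $\log_2n$ elements. Let $\Sigma_j$ be the sum of a uniformly chosen subset of the $j$th group and let $U_j$ be uniform on $(0,1)$, all independently. Put $X_j:=(\Sigma_j+U_j/n)/B$. As $\Sigma_j$ takes at most $n$ values, $X_j$ has a density of the required kind. The integer part of $nBY_h$ is $\sum_j\Sigma_j$, so
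$$
F_h\Big(\frac{t+1}{nB}\Big)-F_h\Big(\frac{t}{nB}\Big)
$$
is $2^{-k}$ times the number of subsets with sum $t$. Two evaluations with $p=k+3$ would then solve the instance in time $2^{o(k)}$.\qed
\end{pf*}

%------------------------------------------------------------------ Section 6
\section{Application to aggregation theory}

When a Choquet integral aggregates the scores of an alternative on several criteria, the criteria seldom share one distribution. If they are independent, Theorem~\ref{thm:main} allows each of them its own beta law, for instance, and Theorem~\ref{thm:exact} gives a closed form when the parameters of these laws are integers.

High precision matters when one asks how exceptional an aggregated score is. For a capacity we have $\min_jx_j\leqslant h(\mathbf{x})\leqslant\max_jx_j$, and so
$$
F_h(y)\geqslant\prod_{j=1}^n\Pr[X_j\leqslant y],\qquad 1-F_h(y)\geqslant\prod_{j=1}^n\Pr[X_j>y].
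$$
If all these marginal probabilities are at least $2^{-r}$, then Theorem~\ref{thm:main}, used with $p+nr$ bits, gives both tails with {\em relative}\/ error at most $2^{-p}$.

\begin{exmp}
Take the capacity of \cite[\S 4]{MarKoj08}. Here $n=3$, $v(\{1\})=0.1$, $v(\{2\})=0.6$, $v([3])=1$, and $v=0.9$ on the other nonempty sets. Let $X_1$ and $X_2$ be uniform, and let $X_3$ have the density $2(1-x)$, so that high scores are rarer on the most important criterion. Then $N=4$, and (\ref{eq:RAm}) gives
\begin{eqnarray*}
R(z)&=&\frac{2}{z(z-0.9)(z-1)}\bigg[\frac{2}{z(z-0.9)}\\
&&\qquad\null+\sum_{a\in\{0.1,\,0.6\}}\frac{1}{z-a}\Big(\frac 2z+\frac{2}{z-a}+\frac{1}{z-0.9}\Big)\bigg].
\end{eqnarray*}
At infinity, $R(z)=24z^{-5}+62.6\,z^{-6}+\cdots$, whence $\E[Y_h]=313/600\approx 0.522$. The pole at $1$ is simple, with residue $126850/81$, and (\ref{eq:CDF}) yields
$$
\Pr[Y_h>y]=\frac{63425}{972}\,(1-y)^4\qquad(0.9\leqslant y\leqslant 1).
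$$
For three uniform variables the same probability is $\frac{1225}{27}(1-y)^3$. A score above $0.9$ thus has probability about $0.0065$ in the present model, against $0.045$ in the uniform one.
\end{exmp}

\end{document}
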